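# Sequential Goodness-of-fit Testing on Unknown Domains: A Phase Transition for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential goodness-of-fit tests for unnormalized models assume that the set on which the data live is known. We study binary data restricted to an unknown downward-closed set, such as the feasible set of hidden budget or conflict constraints, and determine how long a test must run. For Ising models with $d$ spins, maximum degree $\Delta$ and couplings bounded by $\beta$, the answer changes at the tree uniqueness threshold. If $(\Delta-1)\tanh\beta<1$, the optimal expected stopping time is $\exp(d^{1/3+o(1)})$ for every model. We find the joint dependence of the exponent on the dimension, the misfit and the mass of the domain, up to a factor $\log^{4/3}d$. If $(\Delta-1)\tanh\beta>1$, some models require $\exp(\Theta(d))$ observations. One betting test attains both rates, and parameter estimation undergoes the same transition. The results are information-theoretic and use no complexity assumption.

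## 1. Introduction

A goodness-of-fit test asks whether observations from a distribution $q$ agree with a model $p$. The number of observations needed is rarely known in advance, which motivates sequential tests. Zhou & Liu (2024) construct such tests for unnormalized models by betting on kernel Stein discrepancies. They treat discrete models, with the Ising model as their example. They also treat truncated models, using an auxiliary function that vanishes on the boundary of the domain.

Both constructions require the domain to be known. For binary data it often is not. A set of selected items may have to respect budgets, capacities and conflicts that the analyst never sees. Such constraints have one property in common: removing items preserves feasibility. We ask how many observations are needed to check a model when this property and a bound on the mass of the domain are all that is known.

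**Problem Setup.** Let $\mathcal X=\{0,1\}^d$, with $d\ge2$ and the coordinatewise order. A *domain* is a nonempty set $V\subseteq\mathcal X$ such that $y\le x\in V$ implies $y\in V$. For a positive distribution $p$, write $p|_V$ for $p$ conditioned on $V$. The misfit that no constraint can explain is

$$\operatorname{dist}_p(q):=\min_{V\text{ a domain}}\operatorname{TV}(q,p|_V).$$

An Ising model has the form

$$p(x)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad \sigma_i=2x_i-1.$$

Let $\mathcal I_d(\Delta,\beta)$ contain the models with $|J_{ij}|\le\beta$ and $|h_i|\le1$ whose graph of nonzero couplings has maximum degree at most $\Delta$. Given $p$ and a stream $Z_t\overset{\text{iid}}{\sim}q$, we test

$$H_0:\ q=p|_V\text{ for a domain }V\text{ with }p(V)\ge a,\tag{1a}$$

$$H_1:\ q=p'|_{V'}\text{ for an Ising model }p'\text{ and a domain }V'\text{ with }p'(V')\ge a,\text{ and }\operatorname{dist}_p(q)\ge\varepsilon.\tag{1b}$$

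The graph and the parameters of $p'$ are unrestricted. A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P_q(\tau<\infty)\le\alpha$ for every $q$ in $H_0$. The quantity of interest is

$$N(p):=\inf_{\tau\text{ of level }\alpha}\ \sup_{q\in H_1}\mathbb E_q\tau .$$

**Limitations of Fair Payoffs.** The tests of Zhou & Liu (2024) use payoffs that have mean zero under every null distribution. Such payoffs do not suffice here. Let $p$ be uniform and $a\le1/2$. For $\kappa>0$, the alternative $q(x)\propto e^{-\kappa x_1}$ is a mixture of the null distributions $p$ and $p|_{\{x_1=0\}}$. Every fair payoff therefore has mean zero under $q$ as well.

One could try to learn the domain first. Even under the uniform distribution and with membership queries, this costs $\exp(\Omega(\sqrt d))$ (Blais et al., 2015). Our main result shows that testing can be much cheaper, and locates the coupling strength at which it stops being so.

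**Theorem 1.1.** *Fix $\Delta\ge3$, $\beta>0$ and $\alpha\in(0,1/2]$. There are positive constants $c,C,d_0,\varepsilon_0$ such that the following holds for $d\ge d_0$, $a\in[e^{-d},1/2]$ and $\varepsilon\in[e^{-d},\varepsilon_0]$. Put $\Psi=d^{1/3}\log^{2/3}\frac1{a\varepsilon}$.*

1. *If $(\Delta-1)\tanh\beta<1$, then every $p\in\mathcal I_d(\Delta,\beta)$ satisfies*
$$c\,\Psi\le\log N(p)\le C\,\Psi\log^{4/3}d.$$
2. *If $(\Delta-1)\tanh\beta>1$, then*
$$c\,d\le\sup_{p\in\mathcal I_d(\Delta,\beta)}\log N(p)\le C\,d.$$

*Algorithm 1 attains both upper bounds without knowing $\varepsilon$.*

The lattice null model of Zhou & Liu (2024) has $\Delta=4$ and $\beta=1/5$, so it lies in the first regime.

### 1.1. Related Work

Testing by betting is developed in Ville (1939) and Shafer (2021). Zhou & Liu (2024) combine it with the discrete Stein operator of Yang et al. (2018) and the bounded-domain operator of Xu (2022). Martinez-Taboada & Ramdas (2025) allow unbounded scores. They handle composite nulls by minimizing the wealth over the null, as we do.

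Daskalakis et al. (2018) estimate truncated Gaussians given a membership oracle. For unknown sets, Kontonis et al. (2019) and Lee et al. (2024) proceed by approximating the set, which takes $d^{O(\sqrt d)}$ samples for convex sets at constant accuracy. Faster methods exist for simple sets such as halfspaces (Liu et al., 2026). On the hypercube, Fotakis et al. (2020) treat product distributions with oracle access, and Chauhan & Panageas (2025) treat Ising models truncated by a given formula. We know of no earlier upper or lower bound for problem (1).

Without truncation, bounded-degree Ising models can be learned and tested with polynomially many samples at every fixed temperature (Bresler, 2015; Daskalakis et al., 2019). The uniqueness threshold is known as a threshold for mixing and computation (Weitz, 2006; Sly, 2010; Sly & Sun, 2014; Chen et al., 2021). Bezáková et al. (2020) prove computational hardness of testing at large interaction strength. In Theorem 1.1 the threshold governs the amount of data.

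Several tools are borrowed. Comparing distributions on a finite family of events goes back to Yatracos (1985). Random deletion is a step of the field dynamics of Chen, Feng, Yin & Zhang (2021). The determinant argument in Lemma A.2 follows the volume-contraction method of Constantin et al. (1985). Our random domains adapt the monotone formulas of Talagrand (1996). The clustering of approximate codewords is also known; see, for example, Anshu et al. (2023).

## 2. Sequential Goodness-of-fit Testing by Thinning

This section constructs the test and bounds its stopping time. We write $x^i$ for $x$ with coordinate $i$ flipped, $|x|$ for its number of ones, and $\mu(f)$ for $\mathbb E_\mu f$.

**Thinning.** Thinning at rate $\eta\le1/2$ replaces each one in a vector by zero, independently with probability $\eta$. Let $X\sim p$, let $Y$ be its thinning, let $\nu$ be the law of $Y$, and put $g=\nu/p$. Define

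$$Tf(y)=\mathbb E[f(X)\mid Y=y],\qquad T^*f(x)=\mathbb E[f(Y)\mid X=x].$$

These are adjoint contractions between $L^2(p)$ and $L^2(\nu)$. Thinning maps the measure $fp$ to $(Tf)\nu$. Since $Y\le X$, every domain $V$ satisfies

$$T\mathbf 1_V=0\quad\text{outside }V.\tag{2}$$

Thus $T\mathbf 1_V$ can play the role of the auxiliary function in a bounded-domain Stein test. It is unknown, but it lies close to a finite family of functions that does not depend on $V$.

**Payoff Functions.** At each level $\ell=1,2,\dots$, use the rate

$$\eta=\min\{1/2,\ (\ell\log d/d)^{1/3}\}.$$

Let $\mathcal U_\ell$ be a smallest $e^{-\ell}$-net of $\{Tf:0\le f\le1\}$ in $L^1(\nu)$. Let $\mathcal U^*_\ell$ be a smallest $e^{-\ell}$-net of $\{T^*f:0\le f\le1\}$ in $L^1(p)$. Each net is a subset of the set it covers. The family $\mathcal C_\ell$ consists of all events

$$\{x:F(x)>s,\ Q(x)\in I\},\tag{3}$$

where $F\in\{gu:u\in\mathcal U_\ell\}\cup\mathcal U_\ell^*$, $s\in\mathbb R$, $I$ is an interval, and $Q$ is a polynomial of degree at most $\ell$. For $\ell\ge d$ it contains every subset of $\mathcal X$. Against a candidate domain $V$, the event $E$ has payoff $\mathbf 1_E-p|_V(E)$.

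**Betting Fractions.** Give the event $E$ the weight

$$\pi(E)=\sum_{\ell\ge1}\frac{\mathbf 1\{E\in\mathcal C_\ell\}}{\ell(\ell+1)|\mathcal C_\ell|}.$$

The weights sum to one. Averaging over events and constant betting fractions gives the wealth against $V$:

$$\mathcal K_t(V)=\sum_{E\subseteq\mathcal X}\pi(E)\int_{-1/2}^{1/2}\prod_{s=1}^t\Big(1+\lambda\big(\mathbf 1_E(Z_s)-p|_V(E)\big)\Big)\,d\lambda .\tag{4}$$

> **Algorithm 1** Thinning-based sequential test
>
> **Input:** model $p$, mass bound $a$, level $\alpha$, stream $\{Z_t\}_{t\ge1}$.
>
> **for** $t=1,2,\dots$ **do**
> - Observe $Z_t$ and update (4) for every domain $V$ with $p(V)\ge a$.
> - If all these wealths are at least $1/\alpha$, reject $H_0$ and stop.

Write $p_i(x)=\mathbb P(X_i=1\mid X_{-i}=x_{-i})$ and $\mathcal D_\mu(f)=\mathbb E_\mu\sum_i(f(x^i)-f(x))^2$. Write $\operatorname{Ent}_\mu(F)=\mu(F\log F)-\mu(F)\log\mu(F)$.

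**Assumption 2.1.** For constants $b\in(0,1/2]$ and $B\ge1$, every $i$ satisfies $b\le p_i\le1-b$ and $\sum_j\max_x|p_i(x^j)-p_i(x)|\le B$.

**Assumption 2.2.** Every function $f$ satisfies $\operatorname{Ent}_p(f^2)\le B\,\mathcal D_p(f)$.

The first assumption bounds each coordinate of the discrete score and its variation. The second is a log-Sobolev inequality. Below, $c$ and $C$ denote positive constants that depend only on $b$ and $B$, or on $\Delta$ and $\beta$ for Ising models. Define

$$\Lambda(\ell)=(d\,\ell^2\log^2d)^{1/3}+\ell,\qquad \ell_*(r,a,\varepsilon)=\Big\lceil36r\log d+4\log\frac1{a\varepsilon}\Big\rceil .$$

**Theorem 2.3.** *For any positive distribution $p$ and any $a,\varepsilon\in(0,1]$, Algorithm 1 has the following properties.*

1. *Under $H_0$, $\mathbb P(\tau<\infty)\le\alpha$.*
2. *If $q$ has total variation distance at least $\varepsilon$ from every null distribution, then $\mathbb E_q\tau\le C\varepsilon^{-2}\big(2^d+\log\frac1{\alpha\varepsilon}\big)$ with an absolute constant $C$. In particular, the test is consistent against every $q$ outside $H_0$.*
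3. *Suppose Assumptions 2.1 and 2.2 hold. Let $q=p'|_{V'}$ for a domain $V'$, where $\log(p'/p)$ is a polynomial of degree at most $r$ for some $r\ge1$. If $p'(V')\ge a$ and $\operatorname{dist}_p(q)\ge\varepsilon$, then*
$$\mathbb E_q\tau\le\exp\big(C\Lambda(\ell_*(r,a,\varepsilon))\big)\log(e/\alpha).$$

*Proof sketch.* Reweighting data from $p$ to $\nu$ costs a factor $e^{O(\eta^2d)}$. In return, $T$ has only $d^{O(\ell/\eta)}$ singular values above $e^{-\ell}$, so the nets are small. Our choice of $\eta$ balances these two costs.

Suppose that $q$ nearly agrees with a null distribution on $\mathcal C_\ell$. By (2), $p'/p$ must then be nearly constant on thinned observations. A low-degree polynomial that is small on almost all thinnings of $x$ is small on the whole subcube below $x$. This yields a domain on which $p$ explains $q$, contradicting the misfit. The full proof is in Appendix A.1. □

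**Proposition 2.4.** *If $(\Delta-1)\tanh\beta<1$, then every $p\in\mathcal I_d(\Delta,\beta)$ satisfies Assumptions 2.1 and 2.2, with $b$ and $B$ depending only on $\Delta$ and $\beta$.*

## 3. Lower Bounds for All Sequential Tests

Both lower bounds change only one external field. Write $p^\kappa(x)\propto p(x)e^{-\kappa x_1}$. The proofs are in Appendix A.2.

### 3.1. Below the Uniqueness Threshold

Random constraints can imitate a change of field on a window of Hamming weights. Detecting the imitation requires an observation outside the window, or two observations affected by the same constraint. We make both events rare.

**Theorem 3.1.** *Suppose $p$ satisfies Assumptions 2.1 and 2.2. Let $d\ge C$, $a\in[e^{-d},1/2]$, $\varepsilon\in[e^{-d},c]$ and $\kappa=8\varepsilon/b$. For every test of level $\alpha\le1/2$, there is a domain $V'$ with $p^\kappa(V')\ge a$ such that $q=p^\kappa|_{V'}$ satisfies $\operatorname{dist}_p(q)\ge\varepsilon$ and*

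$$\mathbb E_q\tau\ge\exp\Big(c\,d^{1/3}\log^{2/3}\frac1{a\varepsilon}\Big).$$

### 3.2. Above the Uniqueness Threshold

Above the threshold, an Ising model can simulate an error-correcting code with only a constant-factor increase in the number of spins. Almost all of its mass then lies in exponentially many clusters that are incomparable in the coordinatewise order. A domain can constrain each cluster separately.

**Theorem 3.2.** *Let $(\Delta-1)\tanh\beta>1$, $d\ge C$ and $a\le1/2$. There is $p\in\mathcal I_d(\Delta,\beta)$ such that the untruncated model $q=p^\kappa$, with $\kappa=1/10$, satisfies $\operatorname{dist}_p(q)\ge1/160$, while every test of level $\alpha\le1/2$ has $\mathbb E_q\tau\ge e^{cd}$.*

*Proof of Theorem 1.1.* For part 1, combine Proposition 2.4 with Theorem 3.1 and with Theorem 2.3(3) for $r=2$. In the stated range, $\ell_*\le Cd$ and $\ell_*\le C\log d\cdot\log\frac1{a\varepsilon}$. Hence $\Lambda(\ell_*)\le C\Psi\log^{4/3}d$. Part 2 follows from Theorem 3.2 and Theorem 2.3(2). □

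## 4. Parameter Estimation

Suppose now that the model is unknown as well. Write $\log p(x)=\sum_{|S|\le2}\vartheta_Sx^S$, where $x^S=\prod_{i\in S}x_i$ and $\vartheta_{\{i,j\}}=4J_{ij}$. A coefficient cannot be identified when the domain forces its monomial to vanish. We therefore call a nonempty set $S$ *visible* if $q(x^S=1)\ge\varepsilon$.

**Corollary 4.1.** *Let $q=p|_V$, where $p\in\mathcal I_d(\Delta,\beta)$ and the domain $V$ are unknown and $p(V)\ge a$. Consider estimating every visible coefficient to accuracy $\varepsilon$, with probability at least $3/4$.*

1. *If $(\Delta-1)\tanh\beta<1$, then $\exp(C\Lambda(\ell_*(2,a/2,\varepsilon)))$ observations suffice.*
2. *For $a=1/2$, fixed small $\varepsilon$ and large $d$, at least $\exp(cd^{1/3})$ observations are necessary. If $(\Delta-1)\tanh\beta>1$, at least $e^{cd}$ are necessary.*

## 5. Conclusion

Under unknown downward-closed constraints, the number of observations needed to test or estimate an Ising model jumps at the uniqueness threshold. Below it, thinning makes it possible to check the model with far fewer observations than are needed to learn the domain. Above it, an exponential number can be necessary.

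Our results concern observations only: Algorithm 1 enumerates domains and is not computationally efficient. We also leave open the factor $\log^{4/3}d$, the critical case, and low-temperature models whose couplings are all positive.

## A. Proofs

### A.1. Proofs for Section 2

**Proof of Theorem 2.3.**

1\. If $q=p|_V$ is a null distribution, then $\mathcal K_t(V)$ is a nonnegative martingale starting at one. Rejection requires it to reach $1/\alpha$. By Ville's inequality, this has probability at most $\alpha$.

2\. We first prove a general bound. Suppose that for every null domain $V$, some $E\in\mathcal C_\ell$ satisfies $|q(E)-p|_V(E)|\ge\delta$. By Hoeffding's inequality, with probability at least $1-2|\mathcal C_\ell|e^{-t\delta^2/2}$, every event in $\mathcal C_\ell$ has empirical frequency within $\delta/2$ of its probability at time $t$.

On this event, fix $V$ and its event $E$. Take $\lambda$ with the sign of $q(E)-p|_V(E)$ and with $|\lambda|\in[\delta/8,\delta/4]$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the product in (4) is at least $\exp(t(|\lambda|\delta/2-\lambda^2))\ge e^{t\delta^2/32}$. Therefore

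$$\min_V\mathcal K_t(V)\ge\frac{\delta\,e^{t\delta^2/32}}{8\ell(\ell+1)|\mathcal C_\ell|}.$$

Once the right side reaches $1/\alpha$, we have $\mathbb P(\tau>t)\le2|\mathcal C_\ell|e^{-t\delta^2/2}\le e^{-t\delta^2/4}$. Summing over $t$ gives

$$\mathbb E_q\tau\le C\delta^{-2}\log\frac{2\ell|\mathcal C_\ell|}{\alpha\delta}.\tag{5}$$

Part 2 is the case $\ell=d$ and $\delta=\varepsilon$.

3\. Let $\ell=\ell_*(r,a,\varepsilon)$ and $\delta=e^{-2\ell}/\nu(g)$. By (5) and Lemma A.3, it suffices to show that no null distribution $p|_V$ is within $\delta$ of $q$ on all of $\mathcal C_\ell$.

Suppose one is. With $Q$ and $R$ as in Lemma A.5, put $V''=\{x\in V':R(x)\le\varepsilon/8\}$. That lemma gives $q(V'')\ge1-\varepsilon/8$. Since $R$ is increasing, $V''$ is a domain. On $V''$ we have $q\propto pe^Q$ and $|Q|\le\varepsilon/8$, so $q|_{V''}\ge e^{-\varepsilon/4}p|_{V''}$. Hence

$$\operatorname{TV}(q,p|_{V''})\le\varepsilon/8+\varepsilon/4<\varepsilon,$$

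a contradiction. □

**Proof of Proposition 2.4.** Assumption 2.1 holds with $b=(1+e^{2+2\Delta\beta})^{-1}$ and any $B\ge\Delta$.

For Assumption 2.2 we use the usual self-avoiding-walk recursion (Weitz, 2006). Put $\theta=\tanh\beta$ and $S=(1-(\Delta-1)\theta)^{-1}$. Consider a model with degrees at most $\Delta$, couplings bounded by $\beta$ and arbitrary fields, and define

$$I(i)=\sum_j\big|\mathbb P(X_j=1\mid X_i=1)-\mathbb P(X_j=1\mid X_i=0)\big|.$$

We show that $I(i)\le1+\deg(i)\theta S$, by induction on the number of vertices.

The two conditional laws are Ising models on the graph without $i$. Their fields differ only at the neighbors of $i$, each by at most $2\beta$. Change these fields one at a time. The change at $j$ moves $\mathbb P(X_j=1)$ by at most $\theta$ and preserves the conditional laws given $X_j$. It therefore moves the vector of marginals by at most $\theta I(j)$ in $\ell_1$, where $I(j)$ refers to the smaller graph. There $j$ has degree at most $\Delta-1$, so $I(j)\le1+(\Delta-1)\theta S=S$. Summing over the neighbors and adding the term $j=i$ proves the claim.

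Conditioning on any set of spins gives another model of this kind. Theorem A.9 and Theorem A.8(1) now yield Assumption 2.2. □

### A.2. Proofs for Section 3

Write $x=(x_1,y)$. In each proof we apply Lemma A.6 twice, with $\mu=p$ and with $\mu=p^\kappa$. We arrange that both applications have the same law $\phi\mu/z$, the same $n\ge1000$, and $0.9z\ge a$.

The two mixtures of $n$-sample laws are then within $24/n$ in total variation. Each random domain has mass below $a$ with probability at most $100/n$. A level-$\alpha$ test therefore stops by time $n$ under the alternative mixture with probability at most $\alpha+124/n$. Consequently, some alternative domain of mass at least $a$ has $\mathbb P(\tau>n)\ge1-\alpha-224/n$, and thus

$$\mathbb E_q\tau\ge n/4.\tag{6}$$

**Proof of Theorem 3.1.** Let $M=\log(1/\min\{a,\varepsilon\})\le d$. For a small constant $c_0$, put

$$k=\lfloor c_0(dM^2)^{1/3}\rfloor,\qquad w=\sqrt{kd},\qquad\omega=\frac{4k}{bd}.$$

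Let $\mathcal J$ be the set of integers within $w$ of $\mathbb E_p|y|$, let $j_0=\min\mathcal J$, and let $W=\{x:|y|\in\mathcal J\}$. We have $k\le c_0d$, $w\le\sqrt{c_0}\,d$ and $4\omega w=16k^{3/2}/(b\sqrt d)$. We can therefore choose $c_0$ so that $\omega\le1/2$ and

$$\min\{j,d-1-j\}\ge k+\frac{bd}4\quad(j\in\mathcal J),\qquad 4\omega w\le\min\Big\{\frac M2,\frac{bk}{4B}\Big\}.\tag{7}$$

Identify $y$ with its set of ones. A uniform $k$-subset of $\{2,\dots,d\}$ lies in a given $j$-set with probability $\gamma(j)=\binom jk/\binom{d-1}k$. For $j\in\mathcal J$, (7) gives

$$\frac{\gamma(j+1)}{\gamma(j)}\le1+\omega,\qquad\frac{\gamma(d-2-j)}{\gamma(d-1-j)}\ge1-\omega.\tag{8}$$

Let $\Pi$ be a Poisson process of pairs $(S,v)$. Its intensity $\varsigma$ is the uniform law on $k$-subsets times Lebesgue measure on $[0,\infty)$. Set $\iota=1$ when $\mu=p$ and $\iota=0$ when $\mu=p^\kappa$.

*Case $\varepsilon\le a$.* For $x\in W$, define

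$$\lambda(x)=\kappa(1+2\omega)^{|y|-j_0}+\iota\kappa x_1,\qquad A(x)=\{(S,v):S\subseteq y,\ v\le\lambda(x)/\gamma(|y|)\}.$$

Increasing $|y|$ by one multiplies $\lambda$ by at least $1+\omega$. By (8), $A(x)$ is increasing on $W$. Accept $x\in W$ when $\Pi(A(x))=0$, which has probability $\phi(x)=e^{-\lambda(x)}$. By (7), $\lambda\le2\kappa e^{M/2}=16\sqrt\varepsilon/b\le1/10$.

*Case $a<\varepsilon$.* For $x\in W$, define

$$\phi(x)=\tfrac12(1-\omega)^{|y|-j_0}e^{-\iota\kappa x_1},\qquad\lambda(x)=-\log(1-\phi(x)),$$

$$A(x)=\{(S,v):S\cap y=\emptyset,\ v\le\lambda(x)/\gamma(d-1-|y|)\}.$$

The function $-\log(1-\phi)$ is convex and vanishes at zero. Increasing $|y|$ by one therefore multiplies $\lambda$ by at most $1-\omega$. By (8), $A(x)$ is decreasing on $W$. Accept $x\in W$ when $\Pi(A(x))\ge1$, which has probability $\phi(x)$.

*Both cases.* The accepted points together with $\{|y|<j_0\}$ form a domain. The acceptance probability under the null is $e^{-\kappa x_1}$ times that under the alternative, so the two laws $\phi\mu/z$ coincide.

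We have $\mu\le2p$. Lemma A.1(1) and Chernoff's bound give $\mu(W^c)\le\delta:=4e^{-bk/B}$. Under $\mu$, a fixed $k$-set is contained in $y$ with probability at most $2(1-b)^k$, and the same bound holds for being disjoint from $y$. Since $\varsigma(A(x))\le1$,

$$\mathbb E\,\varsigma(A(X)\cap A(X'))\le2(1-b)^k\le\delta .$$

For large $d$, the first case has $z\ge0.89$. The second has $z\ge e^{-4\omega w}/8\ge\sqrt a/8\ge2a$, because $a<\varepsilon\le c$. In both cases (7) gives $z^2/\delta\ge e^{bk/(2B)}/256$. Thus (6) holds with $\log n\ge ck$, and $M\ge\frac12\log\frac1{a\varepsilon}$ gives the stated bound.

Finally, membership in the alternative domain does not depend on $x_1$. Lemma A.7 gives $\operatorname{dist}_p(q)\ge b\kappa/8=\varepsilon$. □

**Proof of Theorem 3.2.**

*Step 1: a clustered quadratic model.* Take $H$, $k_0$ and $\rho$ from Theorem A.10, with code length $m$. Choose $\zeta\in(0,\rho/4]$ so that Hamming balls of radius $2\zeta m$ have at most $2^{m/12}$ points. Let $G=\{u\in\{0,1\}^m:|Hu|\le\zeta m\}$, where $Hu$ is computed modulo two.

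For $u,u'\in G$ we have $|H(u+u')|\le2\zeta m$. Their distance is therefore either at most $2\zeta m$ or greater than $\rho m$. Since $4\zeta\le\rho$, being within distance $2\zeta m$ is an equivalence relation on $G$. Call its classes *clusters*.

Introduce bits $v_{jl}$ and, using integer arithmetic, define

$$\mathcal H(u,v)=\sum_{j=1}^{m/2}\Big(\sum_iH_{ji}u_i-\sum_{l=1}^{k_0}2^lv_{jl}\Big)^2.$$

This is a quadratic function of $m'=m+k_0m/2$ bits. Its nonconstant coefficients and its interaction degrees are bounded in terms of $k_0$.

Let $P\propto e^{-\Gamma\mathcal H}$. Each solution of $Hu=0$ extends to a zero of $\mathcal H$, so the partition function is at least $2^{m/2}$. Also $\mathcal H(u,v)\ge|Hu|$. For a large constant $\Gamma$, it follows that

$$P(u\notin G)\le2^{m'}e^{-\Gamma\zeta m}\le2^{-m/4},\qquad \max_{u_0}P(u=u_0)\le2^{-m/2}\Big(\sum_{i\in\mathbb Z}e^{-\Gamma i^2}\Big)^{m/2}\le2^{-m/3}.$$

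Each cluster thus has probability at most $2^{-m/4}$.

*Step 2: reducing degrees and couplings.* In spin variables $s\in\{\pm1\}^{m'}$, write

$$-\Gamma\mathcal H=\sum_{i<j}w_{ij}s_is_j+\sum_iw_is_i+\text{const}.$$

Take $\theta$ from Theorem A.11. For a large constant integer $n_0$, the equations

$$n_0\operatorname{artanh}(\theta^2\tanh J_{ij})=w_{ij},\qquad n_0\operatorname{artanh}(\theta\tanh h_i)=w_i$$

have solutions with $|J_{ij}|\le\beta$ and $|h_i|\le1$.

Replace each spin $s_i$ by a copy of the gadget of Theorem A.11. When $w_{ij}\ne0$, join $n_0$ ports of copy $i$ to $n_0$ ports of copy $j$ by a matching with coupling $J_{ij}$. Put the field $h_i$ on $n_0$ further ports of copy $i$. Use each port at most once. This needs a constant number of ports per copy and keeps all degrees at most $\Delta$.

Suppose first that the phases of the separate gadgets were uniform and that their ports were independent with means $\theta s_i$ given the phases. Summing over the ports, each new edge would contribute a factor proportional to $1+\theta^2s_is_j\tanh J_{ij}$. Each field would contribute a factor proportional to $1+\theta s_i\tanh h_i$. The phases in the joined model would then have exactly the law $P$.

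With gadget error $\xi$, each unnormalized weight changes by a factor within $e^{\pm\xi m'}$. The law of the phases is therefore at most $e^{2\xi m'}P$. Choose the constant $\xi$ so that $e^{2\xi m'}\le2^{m/8}$. Each cluster, and the complement of $G$, now has probability at most $2^{-m/8}$.

The gadget has constant size. Choose an even $m\ge cd$ so that the construction uses at most $d-1$ spins, and pad it with isolated spins. This gives a law on $y\in\{0,1\}^{d-1}$. A phase is a function of the spins in its gadget, so configurations belonging to different clusters are at Hamming distance greater than $\rho m$.

*Step 3: making clusters incomparable.* Flip a uniformly random set of coordinates. Averaged over this choice, the weight $|y|$ is binomial. By Hoeffding's inequality, some fixed choice gives

$$\mathbb P\big(\big||y|-(d-1)/2\big|>\rho m/2\big)\le2e^{-\rho^2m^2/(2d)}.$$

Make that choice. It preserves Hamming distances and changes only the signs of parameters. Add an isolated spin $x_1$ with zero field, and call the resulting model $p\in\mathcal I_d(\Delta,\beta)$.

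Let $W$ contain those $x$ for which $y$ belongs to a cluster $j(y)$ and has weight within $\rho m/2$ of $(d-1)/2$. If $x\le x'$ are both in $W$, then $y$ and $y'$ are at distance $|y'|-|y|\le\rho m$. Hence $j(y)=j(y')$.

*Step 4: hiding a field.* Let $\Pi$ have as intensity the counting measure on clusters times Lebesgue measure. Put $A(x)=\{j(y)\}\times[0,\kappa x_1)$, which is increasing on $W$ by Step 3. Under the null, accept $x\in W$ when $\Pi(A(x))=0$, and let $V$ be the downward closure of the accepted set. Monotonicity ensures that $V\cap W$ is exactly the accepted set. Under the alternative, use the same rule with $A(x)=\emptyset$ and $V'=\mathcal X$.

In both cases, $\phi\mu/z$ is proportional to $p\,e^{-\kappa x_1}\mathbf 1_W$. The expected overlap of two regions is at most the largest cluster probability. Lemma A.6 therefore applies with $\delta=e^{-cd}$ and $z\ge0.89$, and (6) gives the bound on the stopping time. Since $p_1\equiv1/2$, Lemma A.7 gives $\operatorname{dist}_p(p^\kappa)\ge1/160$. □

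### A.3. Proof for Section 4

**Proof of Corollary 4.1.**

1\. Let $\ell=\ell_*(2,a/2,\varepsilon)$. By Proposition 2.4 and Lemma A.3, there is $\delta=e^{-C\Lambda(\ell)}$ with $\delta\le e^{-2\ell}/\nu(g)$ for every model in $\mathcal I_d(\Delta,\beta)$.

Rounding parameters toward zero gives a finite subclass $\mathcal N$ with $\log|\mathcal N|\le Cd^2\log(d/\delta)$, such that every $p$ has some $\tilde p\in\mathcal N$ with $|\log(\tilde p/p)|\le\delta/8$. Then $\tilde p(V)\ge a/2$ and $\operatorname{TV}(\tilde p|_V,q)\le\delta/4$.

Let $\mathcal C$ be the union of the families $\mathcal C_\ell$ of the models in $\mathcal N$. With $e^{C\Lambda(\ell)}$ observations, all empirical frequencies on $\mathcal C$ are accurate to $\delta/4$ with probability at least $3/4$. Choose $\hat p\in\mathcal N$ and a domain $\hat V$ with $\hat p(\hat V)\ge a/2$ so that $\hat p|_{\hat V}$ minimizes the largest deviation from these frequencies. Then $\hat p|_{\hat V}$ is within $\delta$ of $q$ on $\mathcal C$.

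Apply Lemma A.5 with $\hat p$ as the null model and $p$ as the alternative. For each visible $S$, there is an $x$ with $x^S=1$ and $R(x)\le\varepsilon/8$. The difference $\vartheta_S-\hat\vartheta_S$ is a signed sum of at most four values of $Q$ at points below $x$. Its absolute value is therefore at most $\varepsilon/2$.

2\. Use the first case in the proof of Theorem 3.1 with $p$ uniform, or the construction of Theorem 3.2. Both $p$ and $p^\kappa$ belong to $\mathcal I_d(\Delta,\beta)$, and their coefficients $\vartheta_{\{1\}}$ differ by $\kappa>2\varepsilon$. With probability $1-O(1/n)$, the random domain has mass at least $0.8$, which makes $\{1\}$ visible. An estimator using $n$ observations would thus distinguish two mixtures at distance $O(1/n)$, which is impossible. □

### A.4. Supporting Lemmas

**Lemma A.1** (The thinned law). *Suppose Assumptions 2.1 and 2.2 hold and $\eta\in[0,1/2]$.*

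1. *If $|F(x^i)-F(x)|\le1$ for all $x$ and $i$, then $\log\mathbb E_pe^{s(F-p(F))}\le Bds^2/(4b)$ for all real $s$.*
2. *The conditional probabilities $\nu_i$ of $\nu$ lie in $[b/2,1-b]$, and $\operatorname{Ent}_\nu(f^2)\le(B+1)\mathcal D_\nu(f)$ for all $f$.*
3. *$1\le\nu(g)\le e^{C\eta^2d}$.*

*Proof.* 1. We have

$$\big(e^{sF(x^i)/2}-e^{sF(x)/2}\big)^2\le\frac{s^2}4\big(e^{sF(x)}+e^{sF(x^i)}\big),\qquad p(x)\le\frac{1-b}b\,p(x^i).$$

Hence $\operatorname{Ent}_p(e^{sF})\le\frac{Bds^2}{4b}p(e^{sF})$. Equivalently, the derivative of $s^{-1}\log p(e^{sF})$ is at most $Bd/(4b)$. Integrate from zero, for $F$ and for $-F$. This is Herbst's argument.

2\. The first claim follows from

$$\nu_i(y)=(1-\eta)\,\mathbb E[p_i(X)\mid Y_{-i}=y_{-i}].\tag{9}$$

For the second, write $Y_i=X_i\xi_i$ with independent Bernoulli variables $\xi_i$. Flipping $X_i$ or $\xi_i$ either leaves $Y$ unchanged or replaces it by $Y^i$. Use subadditivity of entropy over the independent factors $X,\xi_1,\dots,\xi_d$. Then apply Assumption 2.2 to $X$ and Theorem A.8(1) to each $\xi_i$.

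3\. For $j\ne i$, we have $\mathbb P(X_j\ne y_j\mid Y_{-i}=y_{-i})\le\eta/b$. Indeed, after conditioning also on $X_{-j}$, this probability is either zero or $\eta p_j/(1-p_j+\eta p_j)$. By (9) and Assumption 2.1,

$$|\nu_i(y)-p_i(y)|\le\eta+B\eta/b.$$

Both probabilities are bounded away from zero and one. Their log-odds therefore differ by at most $C\eta$, which means that $|\log g(y^i)-\log g(y)|\le C\eta$. Since $p(\log g)\le0$, part 1 gives $\nu(g)=p(g^2)\le e^{C\eta^2d}$. Finally, $p(g^2)\ge p(g)^2=1$. □

**Lemma A.2** (Singular values of thinning). *Suppose Assumptions 2.1 and 2.2 hold. For every $\lambda\ge1$, at most $Cd^{C\lambda}$ singular values of $T$ exceed $e^{-\lambda\eta/4}$.*

*Proof.* Realize thinning by deleting each one at rate one until time $t_1=-\log(1-\eta)\ge\eta$. Let $\mathcal G$ be the generator of this process, and let $\nu_t$ and $T_t$ be the law and the operator at time $t\le t_1$. Define

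$$\mathcal E_t(f)=\sum_x\nu_t(x)\sum_{i:x_i=1}(f(x^i)-f(x))^2.$$

*Few small eigenvalues.* The form $\mathcal E_t$ is the Dirichlet form of the $\nu_t$-reversible chain that deletes at rate one and inserts at rate $\nu_t(x^i)/\nu_t(x)$. Lemma A.1(2) gives $\min\nu_t\ge(b/2)^d$ and $\mathcal D_{\nu_t}\le(2/b)\mathcal E_t$. Hence $\operatorname{Ent}_{\nu_t}(f^2)\le C_0\mathcal E_t(f)$ with $C_0=2(B+1)/b$.

Let $P_s$ be the semigroup of that chain, and take $s=(C_0/4)\log d$. By Theorem A.8(2), $\|P_s\|_{2\to d+1}\le1$, and so $\|P_s\|_{2\to\infty}\le2/b$. Therefore

$$\operatorname{tr}P_{2s}=\|P_s\|_{\mathrm{HS}}^2\le4/b^2.$$

It follows that $\mathcal E_t$ has at most $D:=\lceil4b^{-2}d^{C_0\lambda/2}\rceil$ eigenvalues below $\lambda$. By Ky Fan's principle, its trace on any $2D$-dimensional subspace of $L^2(\nu_t)$ is at least $D\lambda$.

*Contraction of volumes.* Write $f_t=T_tf$. Both $\nu_t$ and $f_t\nu_t$ solve the forward equation of $\mathcal G$, so

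$$\frac d{dt}\nu_t(f_t^2)=\nu_t\big(2f_t\,\mathcal Gf_t-\mathcal G(f_t^2)\big)=-\mathcal E_t(f_t).\tag{10}$$

If $2D>2^d$, there is nothing to prove. Otherwise, take orthonormal right singular vectors of $T$ for its largest singular values $s_1\ge\dots\ge s_{2D}$. Let $G(t)$ be the Gram matrix in $L^2(\nu_t)$ of their images under $T_t$. This matrix is invertible, because the transition matrix of thinning is triangular with positive diagonal.

By the polarized form of (10), $\frac d{dt}\log\det G(t)$ is minus the trace of $\mathcal E_t$ on the span of these images. It is therefore at most $-D\lambda$. Since $G(0)$ is the identity,

$$s_{2D}^{4D}\le\prod_{j\le2D}s_j^2=\det G(t_1)\le e^{-D\lambda\eta}.\qquad\square$$

**Lemma A.3** (Size of the families). *Under Assumptions 2.1 and 2.2, $\log|\mathcal C_\ell|\le e^{C\Lambda(\ell)}$ and $e^{-2\ell}/\nu(g)\ge e^{-C\Lambda(\ell)}$.*

*Proof.* The second bound follows from Lemma A.1(3), since $\eta^2d\le\Lambda(\ell)$. If $\eta=1/2$, then $\Lambda(\ell)\ge d/4$, and the first bound follows from $|\mathcal C_\ell|\le2^{2^d}$.

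Otherwise $\ell\log d/\eta\le\Lambda(\ell)$. Apply Lemma A.2 with $\lambda=4(\ell+2)/\eta$. The image of the unit ball under $T$ then lies within $e^{-\ell}/4$ of the unit ball of a subspace of dimension $D'\le e^{C\Lambda(\ell)}$. It is covered by $(1+8e^\ell)^{D'}$ balls of radius $e^{-\ell}/2$ in $L^2(\nu)$, and hence in $L^1(\nu)$. This gives $|\mathcal U_\ell|\le(1+8e^\ell)^{D'}$. The same argument applies to $\mathcal U^*_\ell$.

Each $F$ in (3) has at most $2^d+1$ superlevel sets. Each set $\{Q\in I\}$ is an intersection of two polynomial threshold sets of degree at most $\ell$. By Sauer's lemma, there are at most $(2^d+1)^{(d+1)^\ell}$ such threshold sets. Multiplying these counts proves the claim, because $\ell\log d\le\Lambda(\ell)$. □

**Lemma A.4** (Polynomials under thinning). *Let $Q$ have degree at most $r$, let $R(x)=\max_{y\le x}|Q(y)|$, and let $Y$ be the thinning of a fixed $x$ at rate $\eta\in(0,1/2]$. Then*

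$$\min\{1,R(x)\}\le4(8d/\eta)^r\,\mathbb E\min\{1,|Q(Y)|\}.$$

*Proof.* On the subcube below $x$, write $Q(y)=\sum_SQ_Sy^S$, where $S\subseteq x$ and $|S|\le r$. Choose $S$ to maximize $(4d)^{|S|}|Q_S|$. Since $(1+\frac1{4d})^d\le e^{1/4}$,

$$R(x)\le\sum_{S'}|Q_{S'}|\le2(4d)^r|Q_S|.$$

The mixed difference of $Q$ in the coordinates of $S$ is $\sum_{S'\supseteq S}Q_{S'}y^{S'\setminus S}$. Its absolute value is at least $(2-e^{1/4})|Q_S|\ge|Q_S|/2$ everywhere. For every setting of the other coordinates, some setting of the coordinates in $S$ therefore gives

$$|Q|\ge2^{-r-1}|Q_S|\ge\frac{R(x)}{4(8d)^r}.$$

That setting has probability at least $\eta^r$. □

**Lemma A.5** (Agreement on $\mathcal C_\ell$). *Let $q_0=p|_V$ and $q_1=p'|_{V'}$ for domains with $p(V)\ge a$ and $p'(V')\ge a$. Put*

$$L=e^Q=\frac{p'/p'(V')}{p/p(V)},\qquad R(x)=\max_{y\le x}|Q(y)|.$$

*Suppose that $Q$ has degree at most $r$, and let $\ell=\ell_*(r,a,\varepsilon)$. If $|q_0(E)-q_1(E)|\le e^{-2\ell}/\nu(g)$ for all $E\in\mathcal C_\ell$, then $q_1(R>\varepsilon/8)\le\varepsilon/8$.*

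*Proof.* Set $\theta=e^{-\ell}$, $G=\nu(g)/\theta$ and $\delta=\theta/G\le\theta$. Let $\rho_0$ and $\rho_1$ be the thinnings of $q_0$ and $q_1$. Note that $q_0=p\mathbf 1_V/p(V)$ and $q_1=pL\mathbf 1_{V'}/p(V)$.

*Step 1: comparison under $\nu$.* Let $\varphi$ be either $\mathbf 1\{Q<0\}$ or $e^{-Q}\mathbf 1\{Q>0\}$. In both cases $\varphi\,|\mathbf 1_V-L\mathbf 1_{V'}|\le1$, and the superlevel sets of $\varphi$ have the form $\{Q\in I\}$. We claim that for every $A\subseteq\mathcal X$,

$$\big|\nu\big(T\mathbf 1_A\cdot\varphi\cdot(\mathbf 1_V-L\mathbf 1_{V'})\big)\big|\le3\theta.\tag{11}$$

Choose $u\in\mathcal U_\ell$ within $\theta$ of $T\mathbf 1_A$, and put $\tilde u=\min\{u,G/g\}$. Then $\nu(|u-\tilde u|)\le\nu(g>G)\le\theta$. Moreover,

$$\nu\big(\tilde u\,\varphi\,(\mathbf 1_V-L\mathbf 1_{V'})\big)=p(V)\int_0^G\!\!\int_0^1(q_0-q_1)(gu>s,\ \varphi>s')\,ds'\,ds.$$

The events in the integral belong to $\mathcal C_\ell$, since $r\le\ell$. The right side is thus at most $G\delta=\theta$ in absolute value, which proves (11).

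Apply (11) with $A=V$ and the first choice of $\varphi$, and then with $A=V'$ and the second. Using (2) and $\rho_0=(T\mathbf 1_V)\nu/p(V)$, we obtain

$$\rho_0\big((1-L)_+\big)\le3\theta/a,\qquad\nu\big(T\mathbf 1_{V'}\cdot(1-1/L)_+\big)\le3\theta.\tag{12}$$

*Step 2: transfer to $\rho_1$.* Since $p(L)=p(V)/p'(V')$, Markov's inequality gives $q_0(L>\theta^{-1/2})\le\sqrt\theta/a$. This event belongs to $\mathcal C_\ell$, so $q_1(L>\theta^{-1/2})\le2\sqrt\theta/a$. Outside it, $q_1\le p\mathbf 1_{V'}/(a\sqrt\theta)$. The second bound in (12) now gives

$$\rho_1\big((1-1/L)_+\big)\le5\sqrt\theta/a.$$

Let $v=T^*[(1-L)_+]$, so that $q_j(v)=\rho_j((1-L)_+)$ for $j=0,1$. Choose $\tilde v\in\mathcal U^*_\ell$ within $\theta$ of $v$. The same splitting of $q_1$, and integration over the superlevel sets of $\tilde v$, give

$$q_0(|v-\tilde v|)\le\theta/a,\qquad q_1(|v-\tilde v|)\le3\sqrt\theta/a,\qquad|q_0(\tilde v)-q_1(\tilde v)|\le\theta.$$

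Together with (12), this yields $\rho_1((1-L)_+)\le8\sqrt\theta/a$. Since

$$(1-L)_++(1-1/L)_+=1-e^{-|Q|}\ge\tfrac12\min\{1,|Q|\},$$

we conclude that $\rho_1(\min\{1,|Q|\})\le26\sqrt\theta/a$.

*Step 3: undoing the thinning.* We have $\eta\ge1/d$. Lemma A.4 and the definition of $\ell_*$ give

$$q_1(\min\{1,R\})\le104\,(8d^2)^re^{-\ell/2}/a\le(\varepsilon/8)^2.$$

Markov's inequality finishes the proof. □

**Lemma A.6** (Random domains). *Let $\mu$ be a positive distribution, let $W\subseteq\mathcal X$, and let $\Pi$ be a Poisson process with intensity $\varsigma$. Let $A(x)$ be sets of finite measure that are empty for $x\notin W$. Let $V$ be a random domain determined by $\Pi$ through one of the two rules*

$$V\cap W=\{x\in W:\Pi(A(x))=0\}\qquad\text{or}\qquad V\cap W=\{x\in W:\Pi(A(x))\ge1\}.$$

*Put $\phi(x)=\mathbb P(x\in V\cap W)$ and $z=\mu(\phi)$. Suppose that $\mu(W^c)\le\delta$ and that $\mathbb E\,\varsigma(A(X)\cap A(X'))\le\delta$ for independent $X,X'\sim\mu$. Then every integer $1\le n\le(z^2/\delta)^{1/3}$ satisfies*

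$$\mathbb P(\mu(V)<0.9z)\le\frac{100}n,\qquad\operatorname{TV}\big(\mathbb E[(\mu|_V)^{\otimes n}],(\phi\mu/z)^{\otimes n}\big)\le\frac{12}n.$$

*Proof.* For $x,x'\in W$, the membership indicators have covariance

$$e^{-\varsigma(A(x)\cup A(x'))}\big(1-e^{-\varsigma(A(x)\cap A(x'))}\big)\le\varsigma(A(x)\cap A(x')).$$

Thus $\mu(V\cap W)$ has mean $z$ and variance at most $\delta$. Chebyshev's inequality gives the first claim.

For the second, draw $X_1,X_2,\dots$ independently from $\mu$ and keep those that lie in $V$. The first $n$ points kept have the mixture law. We couple this with an ideal sampler. Write $A_s=A(X_s)$ and $A'_s=A_s\setminus\bigcup_{s'<s}A_{s'}$. The ideal sampler discards points outside $W$. For the other points, it applies the acceptance rule to $\Pi(A'_s)+\Pi_s(A_s\setminus A'_s)$, where the $\Pi_s$ are independent copies of $\Pi$. Given the draws, these counts are independent Poisson variables with means $\varsigma(A_s)$. The ideal sampler therefore produces independent points with law $\phi\mu/z$.

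Let $n'=\lceil2n/z\rceil\le3n/z$. The samplers disagree within the first $n'$ draws with probability at most $n'\delta+2\binom{n'}2\delta\le9/n$. By Chebyshev's inequality, the ideal sampler keeps fewer than $n$ of these draws with probability at most $3/n$. □

**Lemma A.7** (Misfit of a changed field). *Suppose $b\le p_1\le1-b$ and $\kappa\in(0,1/2]$. If membership in $V'$ does not depend on $x_1$, then $\operatorname{dist}_p(p^\kappa|_{V'})\ge b\kappa/8$.*

*Proof.* Let $q=p^\kappa|_{V'}$, and let $\tilde q=p|_V$ for any domain $V$. The conditional probability $\tilde q(x_1=1\mid y)$ is either $0$ or $p_1$; set it to $0$ if it is undefined. The probability

$$q(x_1=1\mid y)=\frac{p_1e^{-\kappa}}{1-p_1+p_1e^{-\kappa}}$$

differs from both values by at least $b\kappa/4$. Moreover,

$$q(y)\,\big|q(x_1=1\mid y)-\tilde q(x_1=1\mid y)\big|\le|q(0,y)-\tilde q(0,y)|+|q(1,y)-\tilde q(1,y)|.$$

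Summing over $y$ gives $b\kappa/4\le2\operatorname{TV}(q,\tilde q)$. □

### A.5. Auxiliary Results

**Theorem A.8** (Diaconis & Saloff-Coste, 1996).

1. *Under every distribution on $\{0,1\}$, $\operatorname{Ent}(f^2)\le\frac12(f(1)-f(0))^2$.*
2. *Let $P_s$ be a finite reversible Markov semigroup with Dirichlet form $\mathcal E$. If $\operatorname{Ent}(f^2)\le C_0\mathcal E(f)$ for all $f$, then $\|P_s\|_{2\to u}\le1$ for $u=1+e^{4s/C_0}$.*

**Theorem A.9** (Chen, Liu & Vigoda, 2021; Blanca et al., 2022). *Let $p$ be a positive pairwise Gibbs distribution on $\{0,1\}^d$ whose graph has maximum degree at most $\Delta$. Suppose that, after conditioning on any set of spins, every remaining spin $i$ takes each value with probability at least $b$ and satisfies $I(i)\le S'$, with $I(i)$ as in the proof of Proposition 2.4. Then every $F\ge0$ satisfies*

$$\operatorname{Ent}_p(F)\le C(\Delta,b,S')\sum_i\mathbb E_p\operatorname{Ent}_{p(\cdot\mid X_{-i})}(F).$$

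**Theorem A.10** (Expander codes; Sipser & Spielman, 1996). *There are constants $k_0$ and $\rho>0$ such that, for every large even $m$, some $H\in\mathbb F_2^{(m/2)\times m}$ has at most $k_0$ ones in each row and column and satisfies $|Hu|\ge|u|$ whenever $|u|\le\rho m$.*

This is the unique-neighbor property of random biregular bipartite graphs of large constant degree.

**Theorem A.11** (Phase gadgets; Sly & Sun, 2014, building on Sly, 2010). *Let $(\Delta-1)\tanh\beta>1$. There is $\theta\in(0,1)$ with the following property. For every $k\ge1$ and $\xi>0$, there are a finite graph of maximum degree at most $\Delta$, $k$ vertices of degree at most $\Delta-1$ called ports, and a $\{\pm1\}$-valued function of the spins called the phase. Under the zero-field Ising model on this graph with all couplings equal to $\beta$,*

$$e^{-\xi}\le\frac{\mathbb P(\text{phase}=s,\ \text{port spins}=\omega)}{\frac12\prod_{i=1}^k\frac{1+\theta s\omega_i}2}\le e^{\xi}\qquad\text{for all }s\in\{\pm1\},\ \omega\in\{\pm1\}^k.$$

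Sly and Sun construct these gadgets for antiferromagnetic models on bipartite graphs. At zero field, reversing the spins on one side gives the form stated here.
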